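# Average-Case Limits of Feature Attribution in Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

SHAP and Integrated Gradients (IG) are known to be no better than random guessing, in the worst case, at inferring local model behaviour. We ask whether a *typical* deep network is already this hard, and find that the answer separates the two methods. For infinitely wide random networks of growing depth, SHAP falls to random guessing for every compactly supported baseline and almost every example, even if the user sees all coalition values. IG fails when the baseline distribution has dimension below one. Above dimension one, its correlation with the gradient converges to an explicit geometric factor times a constant of the activation. The constant is $1/\sqrt\pi$ for ReLU and $\sqrt\pi/2$ for smooth activations at the edge of chaos, and the geometric factor tends to one with many independent features. For ReLU, the threshold number of sampled baselines is linear in the depth.

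## 1 Introduction

Users of feature attribution often want to know whether increasing a feature would raise the model output, or whether the output is sensitive to the feature at all. Bilodeau, Jaques, Koh and Kim [1] formalize these end-tasks, recourse and spurious feature identification, as hypothesis tests. They prove that on a rich model class, no test based on a complete and linear attribution method improves on random guessing. Their theorem applies equally to SHAP [2] and IG [3], and to essentially any baseline.

The hard models in that theorem are built by hand. Their one average-case result concerns the univariate family $ay^n-y$ with Gaussian $a$, and tests that read the sign of the attribution. This leaves a natural question: *if nobody designs the network, does depth alone make attributions uninformative?* One might expect so, since the gradients of a deep random network decorrelate over very short distances [4], while both methods average over points far from the example.

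In this work, we show that the answer depends on the method and on the dimension of the baseline. SHAP becomes uninformative whatever the baseline, and so does IG with a fixed finite set of baseline points. However, **IG with a sufficiently spread-out baseline can remain informative at infinite depth**. With many independent features and the data distribution as baseline, it identifies the recourse direction with limiting probability about 69% for ReLU networks and 85% for smooth networks at the edge of chaos. SHAP, with the same baseline, tends to 50%.

We end by determining how many baseline points must be sampled to obtain this performance.

## 2 Problem Framework

### 2.1 The Models of Interest: Random Deep Networks

Consider a fully connected network on $\mathbb R^p$, $p\ge3$, with $D$ hidden layers and independent Gaussian weights. The activation $\sigma$ has unit second moment under the standard Gaussian. We append a constant coordinate to the input and normalize the input of each layer to unit length. At infinite width, the output is a centred Gaussian process $f$ [5, 6, 7] with covariance $\xi^{\circ D}(\kappa(y,y'))$, where

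$$\kappa(y,y')=\frac{1+y\cdot y'}{\sqrt{(1+|y|^2)(1+|y'|^2)}},\qquad \xi(t)=\sum_{k\ge0}\hat\sigma_k^2t^k,$$

and $\hat\sigma_k$ are the orthonormal Hermite coefficients of $\sigma$. We take this process as our model. Its derivatives and integrals are understood in mean square.

As observed by Liang and Tran-Bach [7], $\xi^{\circ D}(t)=\mathbb E\,t^{Z_D}$, where $Z_D$ is the Galton–Watson process with offspring generating function $\xi$. Let $K$ have the law of $Z_D$ conditioned on $Z_D>0$, and set

$$\alpha_D=\frac{\mathbb E\sqrt K}{\sqrt{\mathbb EK}}.$$

### 2.2 Framing the Problem: Testing on Average

Fix an example $x$, a feature $j$ and a baseline distribution $\mu$, and let $B\sim\mu$. Each SHAP value is a linear combination of the *coalition values*

$$V_T=\mathbb E_B f(x_{T^c},B_T),\qquad T\subseteq[p].$$

As in [1], IG with baseline $\mu$ is

$$\Phi_i=\mathbb E_B\Big[(x_i-B_i)\int_0^1\partial_if(x+s(B-x))\,ds\Big].$$

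When $\mu$ is not a point mass, this is also called Expected Gradients [8].

Like the average-case result of [1], our tasks concern the derivative at $x$. Let $G$ be $\partial_jf(x)$ scaled to unit variance. *Recourse* tests $G>0$ against $G\le0$. *Spurious feature identification* tests $|G|\le\varepsilon$ against $|G|>\varepsilon$, for fixed $\varepsilon>0$. Specificity and sensitivity are the probabilities of a correct decision conditional on the null and on the alternative.

The user knows $x$, $\mu$ and the law of $f$, and may apply any test to an observed vector $O$ that is jointly Gaussian with $G$. Define

$$\rho(O)^2=\operatorname{Var}\mathbb E[G\mid O].$$

This number determines performance on both tasks. For an alternative event $H$, the best test rejects when $\mathbb P(H\mid O)>\mathbb P(H)$, and achieves

$$\mathrm{Spec}+\mathrm{Sens}-1=\frac{\mathbb E|\mathbb P(H\mid O)-\mathbb P(H)|}{2\,\mathbb P(H)\,\mathbb P(H^c)}.$$

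Given $O$, the variable $G$ is Gaussian with variance $1-\rho^2$. So for either task the right side is a continuous function of $\rho$ that vanishes only at $\rho=0$, which corresponds to random guessing. For recourse it equals $\frac2\pi\arcsin\rho$.

### 2.3 Notation

We write $e_i$ for the standard basis vectors and $\mathbf 1$ for the all-ones vector. A primed random variable is an independent copy. Positive constants $c,C$ may change between lines. They may depend on $p,\mu,x$ unless stated otherwise, but never on $D$ or $k$.

## 3 Impossibility and Possibility Theorems

### 3.1 Assumptions

**Assumption 1 (Informal).** The activation is nonlinear and gradients do not vanish with depth. This covers the edge of chaos, where ReLU lies, and the chaotic phase [9].

**Assumption 1.** $\xi(t)\not\equiv t$, and $\chi:=\xi'(1)\in[1,\infty)$.

**Assumption 2 (Informal).** The baseline is bounded and is not unusually concentrated near the feature values of $x$.

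**Assumption 2.** The support of $\mu$ is compact, and $\mathbb P(|B_S-x_S|\le r)\le Cr^{|S|}$ for all nonempty $S\subseteq[p]$ and $r>0$.

For *every* compactly supported $\mu$, this holds at Lebesgue-almost every $x$, because the Hardy–Littlewood maximal function of each marginal is finite almost everywhere. If $\mu$ also has a bounded density, it holds at every $x$. Both assumptions are in force throughout.

### 3.2 Main Results

**Theorem 3.1.** *For every $D$,*

$$\rho\big((V_T)_{T\subseteq[p]}\big)^2\le \frac{C}{\sqrt{\mathbb EK}},$$

*and the right side tends to zero as $D\to\infty$.*

This covers SHAP and every other summary of the coalition values, including occlusion scores and interaction indices. The proof also applies to conditional SHAP, provided the laws of $B_T$ given $B_{T^c}=x_{T^c}$ have bounded densities.

For IG, what matters is the direction in which $B$ lies as seen from $x$. Let

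$$A(y)=\frac1{1+|y|^2}\Big(I-\frac{yy^\top}{1+|y|^2}\Big),\quad J=A(x)^{1/2},\quad \Theta=\frac{J(B-x)}{|J(B-x)|},\quad e=\frac{Je_j}{|Je_j|}.$$

For $\lambda\in\mathbb R^p$, put $v=J\operatorname{diag}(\lambda)J^{-1}\Theta$ and $w=v-(v\cdot\Theta)\Theta$. Let $\psi(t)=(\frac\pi2+\arcsin t)/\sqrt{1-t^2}$, with derivative $\dot\psi$, both extended continuously to $-1$. With $t=\Theta\cdot\Theta'$, define

$$\begin{aligned}m(\lambda)&=-\sqrt{\pi/2}\;\mathbb E[e\cdot w],\\ \Sigma(\lambda)&=(\mathbb E[v\cdot\Theta])^2+\mathbb E\big[\psi(t)\,w\cdot w'+\dot\psi(t)(w\cdot\Theta')(w'\cdot\Theta)\big].\end{aligned}$$

**Theorem 3.2.** *Let $\Phi$ be IG, and let $D\to\infty$.*

*(a) If $\mathbb E|\Theta-\Theta'|^{-1}<\infty$, then the quadratic form $\Sigma$ is finite and positive definite, and*

$$\rho(\Phi)=\alpha_D\,\gamma+o(1),\qquad \gamma:=\max_{\lambda\neq0}\frac{m(\lambda)}{\sqrt{\Sigma(\lambda)}}\in[0,1].$$

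*(b) Suppose that some compact set $U$, disjoint from all the hyperplanes $\{y_i=x_i\}$, satisfies*

$$\sup_{r>0}\ r^{-1}\,\mathbb P(B,B'\in U,\ |B-B'|\le r)=\infty.$$

*Then $\rho(\Phi)\to0$.*

In (a), $\alpha_D$ depends only on the network and $\gamma$ only on $\mu,x,j$. We have $\gamma>0$ unless the first moment $m$ vanishes identically. It does vanish if $\mu$ is symmetric about $x$. It does not if $B_j-x_j$ has constant sign, since $m(e_j)$ is a positive multiple of

$$\mathbb E\Big[\frac{x_j-B_j}{|J(B-x)|}\big(1-(e\cdot\Theta)^2\big)\Big].$$

Section 3.5 gives a natural setting in which $\gamma$ is close to one. At almost every example, the two cases of the theorem can be read off from the baseline alone.

**Corollary 3.3.** *Let $\mu$ have compact support. If $\mathbb E|B-B'|^{-1}<\infty$, then Theorem 3.2(a) applies at almost every $x$. If $\sup_r r^{-1}\mathbb P(|B-B'|\le r)=\infty$, then Theorem 3.2(b) applies at almost every $x$.*

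Suppose $\mu$ has correlation dimension $d$, meaning $\mathbb P(|B-B'|\le r)=r^{d+o(1)}$ as $r\to0$. Then the first case holds for $d>1$ and the second for $d<1$. The threshold is the same for every activation satisfying Assumption 1 and every $p\ge3$.

### 3.3 Proof Sketch

Full proofs are in the appendices. The network is a sum of independent fields with covariances $\kappa^k$, weighted by the law of $K$. The $k$th field decorrelates at distance $k^{-1/2}$, and only its values within about that distance of $x$ carry information about $G$.

A coalition value $V_T$ puts mass at most of order $k^{-|T|/2}$ in this region, which is small compared with its fluctuations. To handle all coalitions together, we adapt the device of [1] of cancelling a local change by changes elsewhere. Here we must also show that the cancellation has small variance.

IG instead integrates gradients along a bundle of rays leaving $x$. Heuristically, at $r$ correlation lengths from $x$, a $d$-dimensional bundle averages about $r^d$ independent gradients. The noise variance is then $\int_1^\infty r^{-d}dr$, while the signal is of order one.

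### 3.4 Results for Activations of Interest

**Theorem 3.4.** *As $D\to\infty$:*

*(a) For ReLU, $\mathbb EK\sim 2D^2/(9\pi^2)$ and $\alpha_D\to1/\sqrt\pi$.*

*(b) If $\chi=1$ and $\xi''(1)<\infty$, then $\mathbb EK\sim\xi''(1)D/2$ and $\alpha_D\to\sqrt\pi/2$.*

*(c) If $\chi>1$, then $\mathbb EK\asymp\chi^D$ and $\alpha_D$ converges. Its limit is positive if and only if $\sum_{k\ge1}\hat\sigma_k^2\,k\log k<\infty$.*

For ReLU, the best recourse tests therefore satisfy

$$\mathrm{Spec}+\mathrm{Sens}=\begin{cases}1+O(D^{-1/2})&\text{for SHAP},\\[2pt] 1+\frac2\pi\arcsin\frac{\gamma}{\sqrt\pi}+o(1)&\text{for IG under Theorem 3.2(a)}.\end{cases}$$

### 3.5 Performance with Many Features

In practice $p$ often exceeds $D$, so we examine both orders of limits. Let the coordinates of $B$ be independent draws from a fixed law with mean zero, variance one, bounded support and bounded density. Let the examples have uniformly bounded coordinates, with $|x|^2/p\to1$ and $x_j\ne0$ fixed. An example drawn from $\mu$ satisfies this almost surely.

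**Proposition 3.5.** *Let $p\to\infty$ in this setting.*

*(a) Theorem 3.2(a) applies for large $p$, and $\gamma\to1$.*

*(b) At fixed $D$, the correlation of $G$ with $x_j$ times the $j$th attribution converges to*

$$r_{\rm SHAP}=\frac1{\sqrt{\mathbb EK\;\mathbb E[K^{-1}]}},\qquad r_{\rm IG}=\frac{\mathbb E[Ka_K]}{\sqrt{\mathbb EK\;\mathbb E[Ka_K^2]}},$$

*where $a_k=\int_0^1(1-u)^{k-1}(u^2+(1-u)^2)^{-k/2}du$. As $D\to\infty$, $r_{\rm IG}=\alpha_D+o(1)$, and $r_{\rm SHAP}\to0$ in cases (a) and (b) of Theorem 3.4.*

So the same constants appear in either order, and the percentages in the introduction are $\frac12+\frac1\pi\arcsin(\lim\alpha_D)$. In the chaotic phase the order can matter for SHAP: $\xi(t)=t^2$ gives $r_{\rm SHAP}=1$.

## 4 Towards Guarantees for Sampled Baselines

An implementation of IG averages over finitely many baseline points, and by Theorem 3.2(b) any fixed finite set eventually fails. How fast must the set grow?

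**Theorem 4.1.** *Assume $\mathbb E|\Theta-\Theta'|^{-1}<\infty$. Let $\hat\Phi$ be IG whose baseline is the empirical measure of $n=n_D\to\infty$ independent draws from $\mu$, known to the user. In probability over these draws,*

$$\rho(\hat\Phi)-\alpha_D\gamma\to0\quad\text{if }\frac{n}{\mathbb E\sqrt K}\to\infty,\qquad\quad \rho(\hat\Phi)\to0\quad\text{if }\frac{n}{\mathbb E\sqrt K}\to0.$$

By Theorem 3.4, the threshold has order $D$ for ReLU and $\sqrt D$ for smooth activations at the edge of chaos. In the chaotic phase it has order $\chi^{D/2}$ whenever $\lim\alpha_D>0$.

## 5 Related Literature

The closest work is Bilodeau et al. [1], from which we take the testing framework and the end-tasks. Their experiments use SHAP with the training distribution and IG with point masses, which are the two configurations that fail here. Günther et al. [10] give further impossibility results, based on the complexity of the set of models consistent with an explanation. The main theorems of both papers concern whole model classes. Ours give the optimal performance on random networks, including cases where it exceeds chance.

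Balduzzi et al. [4] describe the shattering of gradients with depth, and Kapishnikov et al. [11] identify noise accumulated along the path as a weakness of IG. Kamalov et al. [12] model this noise as uncorrelated along one path and study the variance reduction from reweighting that path. Averaging over baselines is proposed by Erion et al. [8], and Kavak and Wachinger [13] find empirically that it outperforms more elaborate path designs. To our knowledge, no earlier work derives a threshold in the dimension of the baseline, the infinite-depth accuracy, or the number of baselines that a given depth requires.

Attributions of Gaussian processes are studied for uncertainty quantification by Chau et al. [14] and Butler et al. [15]. The branching representation of the kernel, and its use with the Kesten–Stigum theorem, are due to Liang and Tran-Bach [7]. The growth rates of $\mathbb EK$ in Theorem 3.4 are known (see [16] for ReLU). The scaling limit of $\kappa^k$ is the classical passage from Kostlan polynomials to the Bargmann–Fock field, and Corollary 3.3 uses the standard energy method for projections.

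## 6 Conclusion

The worst-case theory treats SHAP and IG alike, but random deep networks separate them. Depth erases the local information in every coalition value, while IG can retain a fixed share of it when the baseline has dimension above one. Our results concern infinitely wide, normalized, untrained networks and infinitesimal perturbations. Trained networks, finite radii and the general case of dimension exactly one remain open.

## A Preliminaries

Write $f=\sum_k\sqrt{\mathbb P(Z_D=k)}\,f_k$, where the $f_k$ are independent centred Gaussian fields with covariances $\kappa^k$. The constant field $f_0$ affects neither $G$ nor IG, and revealing it can only help in Theorem 3.1. We may therefore remove it and rescale, so that from now on $f$ has covariance $\mathbb E\kappa^K$. Let $G_k$ be $\partial_jf_k(x)$ scaled to unit variance. Since $\operatorname{Var}\partial_jf_k(x)=kA_{jj}(x)$,

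$$G=\sum_{k\ge1}\sqrt{k\,\mathbb P(K=k)/\mathbb EK}\;G_k.\tag{A.1}$$

**Lemma A.1.** *$K\to\infty$ in probability as $D\to\infty$.*

*Proof.* We have $1-\mathbb Es^K=(1-\xi^{\circ D}(s))/(1-\xi^{\circ D}(0))$, and it suffices that this tends to one for some $s\in(0,1)$. If $\chi>1$, then $\xi^{\circ D}$ converges on $[0,1)$ to the extinction probability $q<1$ [17]. If $\chi=1$, then $q_D:=\xi^{\circ D}(0)\uparrow1$, and at $s=\xi(0)$ the ratio is $(1-\xi(q_D))/(1-q_D)\to1$. ∎

Fix a closed cube $\Omega$ containing $x$ and the support of $\mu$. For $\tau\in(0,1]$ define

$$\begin{aligned}\kappa_\tau(y,y')&=\tau\kappa(y,y')+(1-\tau)\kappa(y,x)\kappa(y',x),\\ d_\tau(y,y')&=\tau|y-y'|^2+(1-\tau)(|y-x|^2+|y'-x|^2).\end{aligned}$$

A prime on a differential operator means that it acts on the second argument.

**Lemma A.2.** *The kernels $\kappa_\tau^k$ and $\kappa^k-\kappa_\tau^k$ are positive semidefinite. On $\Omega^2$, uniformly in $\tau$ and $k\ge1$,*

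$$|\kappa_\tau^k|+k^{-1/2}|\nabla\kappa_\tau^k|+k^{-1}|\nabla\nabla'\kappa_\tau^k|\le Ce^{-ckd_\tau}.\tag{A.2}$$

*Moreover, pointwise and together with derivatives up to second order,*

$$\kappa_\tau^k\Big(x+\frac{J^{-1}z}{\sqrt k},\,x+\frac{J^{-1}z'}{\sqrt k}\Big)\to H_\tau(z,z'):=e^{-|z|^2/2-|z'|^2/2+\tau z\cdot z'}.\tag{A.3}$$

*Proof.* Write $\kappa(y,y')=\iota(y)\cdot\iota(y')$, where $\iota(y)=(y,1)/\sqrt{1+|y|^2}$. The kernel $\kappa_\tau$ is a sum of Gram kernels, and $\kappa-\kappa_\tau$ is $1-\tau$ times the Gram kernel of the projections of $\iota(y)$ onto $\iota(x)^\perp$. The Schur product theorem gives the first claim.

The map $\iota$ is smooth and bi-Lipschitz from $\Omega$ onto a compact subset of an open hemisphere. Hence

$$c|y-y'|^2\le1-|\kappa|\le 1-\kappa\le C|y-y'|^2,\qquad|\nabla\kappa|\le C|y-y'|.$$

It follows that $|\kappa_\tau|\le e^{-cd_\tau}$, that its first derivatives are $O(\sqrt{d_\tau})$, and that its second derivatives are bounded. Differentiating $\kappa_\tau^k$ and absorbing powers of $kd_\tau$ into the exponential gives (A.2).

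Finally, $A(x)$ is the Gram matrix of the derivatives of $\iota$ at $x$. So the second-order Taylor polynomial of $\log\kappa_\tau(x+J^{-1}z,x+J^{-1}z')$ is $\log H_\tau$, which gives (A.3). ∎

## B Proof of Theorem 3.1

Let $\rho_k$ be the value of $\rho$ when the model is $f_k$. Revealing the coalition values of every $f_k$ separately can only increase $\rho$. By independence and (A.1),

$$\rho^2\le\mathbb E[K\rho_K^2]/\mathbb EK.$$

It therefore suffices to show $\rho_k^2\le Ck^{-1/2}$ for large $k$. Small $k$ are absorbed into $C$, and Jensen's inequality and Lemma A.1 then give the theorem.

Work with $f_k$, and let $\mu_T$ be the law of $(x_{T^c},B_T)$. By Assumption 2,

$$\int e^{-ck|y_S-x_S|^2}\,d\mu_T(y)\le Ck^{-|S|/2}\qquad(S\subseteq T).\tag{B.1}$$

Assumption 2 also gives $B_i\ne x_i$ almost surely. So for each $S\subseteq[p]$ we can fix, independently of $k$, a compact set

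$$U_S\subseteq\{y:\ y_i\neq x_i\text{ exactly when }i\in S\}\quad\text{with}\quad\mu_S(U_S)\ge\tfrac12.$$

Let $N_S$ be a maximal $k^{-1/2}$-separated subset of $U_S$, so that $|N_S|\le Ck^{|S|/2}$. By separation and (A.2),

$$\sum_{y\in N_S}|\kappa(y,y')|^k\le Ce^{-ck\operatorname{dist}(y',U_S)^2}\qquad(y'\in\Omega).\tag{B.2}$$

Define $W_S=k^{-|S|/2}\sum_{y\in N_S}f_k(y)$. Then $\operatorname{Var}W_S\le Ck^{-|S|/2}$. The matrix $M_{TS}=k^{|T|/2}\operatorname{Cov}(V_T,W_S)$ has three properties.

- If $S\not\subseteq T$, then $U_S$ is at positive distance from the support of $\mu_T$, so $|M_{TS}|\le Ce^{-ck}$.
- If $S\subseteq T$, then $\operatorname{dist}(y',U_S)\ge|y'_{T\setminus S}-x_{T\setminus S}|$, so (B.1) and (B.2) give $|M_{TS}|\le C$.
- For large $k$, $M_{SS}\ge c$. Indeed, every $y'\in U_S$ is within $k^{-1/2}$ of some $y\in N_S$, and then $\kappa(y,y')^k\ge c$. Negative terms come only from pairs at distance at least $c$, and their total is exponentially small.

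Ordering sets by size, $M$ is exponentially close to a bounded triangular matrix whose diagonal is bounded below. Thus $\|M^{-1}\|\le C$ for large $k$.

Let $b_T=k^{|T|/2}\operatorname{Cov}(V_T,G_k)$. By (A.2), $|\operatorname{Cov}(f_k(y),G_k)|\le Ce^{-ck|y-x|^2}$, so $|b_T|\le C$ by (B.1). Also $b_\emptyset=0$, since $\nabla\kappa(x,x)=0$. Hence $\beta=M^{-1}b$ is bounded, and the row $T=\emptyset$ shows that $\beta_\emptyset$ is exponentially small.

Consequently $W=\sum_S\beta_SW_S$ has variance at most $Ck^{-1/2}$, and $G_k-W$ is uncorrelated with every $V_T$. So $G_k$ and $W$ have the same conditional expectation given the coalition values, and $\rho_k^2\le\operatorname{Var}W\le Ck^{-1/2}$. ∎

The proof used only (B.1) and that $\mu_T$ is supported on $\Omega\cap\{y_{T^c}=x_{T^c}\}$. This gives the claim about conditional SHAP.

## C Proofs for Integrated Gradients

Let $\Sigma_k^{(\tau)}(\lambda)$ be the variance of $\lambda\cdot\Phi$ for a field with covariance $\kappa_\tau^k$. Write $\Sigma_k=\Sigma_k^{(1)}$ and $m_k(\lambda)=\operatorname{Cov}(G_k,\lambda\cdot\Phi(f_k))$. By Lemma A.2, $\Sigma_k\ge\Sigma_k^{(\tau)}$. For the network, (A.1) shows that the variance of $\lambda\cdot\Phi$ and its covariance with $G$ are

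$$\bar\Sigma=\mathbb E\Sigma_K,\qquad\bar m=\frac{\mathbb E[\sqrt K\,m_K]}{\sqrt{\mathbb EK}},\qquad\text{and}\qquad\rho(\Phi)=\sup_{\bar\Sigma(\lambda)\le1}\bar m(\lambda).\tag{C.1}$$

Bounds on forms below are for $|\lambda|=1$.

### C.1 Scaling Limits

Put $\tilde f(z)=f_k(x+J^{-1}z/\sqrt k)$ and $L=|J(B-x)|$. A change of variables gives

$$G_k=\partial_e\tilde f(0),\qquad\lambda\cdot\Phi(f_k)=-\mathbb E_B\int_0^{\sqrt kL}\partial_v\tilde f(r\Theta)\,dr.\tag{C.2}$$

By (A.2), the covariances of the integrand with $G_k$ and with $f_k(x)$ are at most $Ce^{-cr^2}$ in absolute value. So $m_k$ and $\operatorname{Cov}(f_k(x),\lambda\cdot\Phi(f_k))$ are bounded, uniformly in $k$ and over baselines on $\Omega$. By (A.3) and dominated convergence,

$$m_k(\lambda)\to-\mathbb E\int_0^\infty\big(e\cdot v-r^2(e\cdot\Theta)(v\cdot\Theta)\big)e^{-r^2/2}dr=m(\lambda).$$

Likewise, $\Sigma_k^{(\tau)}(\lambda)$ is the expectation over $B,B'$ of a double integral in $r,r'$ whose integrand is bounded in absolute value by

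$$C\exp\big(-c\tau|r\Theta-r'\Theta'|^2-c(1-\tau)(r^2+r'^2)\big).\tag{C.3}$$

For $\tau<1$ this is always integrable. For $\tau=1$, the inequality

$$|r\Theta-r'\Theta'|\ge\max\big\{|r-r'|,\ \tfrac12(r+r')|\Theta-\Theta'|\big\}$$

shows that

$$\int_0^\infty\!\!\int_0^\infty e^{-c|r\Theta-r'\Theta'|^2}dr\,dr'\le\frac C{|\Theta-\Theta'|}.\tag{C.4}$$

So for every $\tau<1$, and for $\tau=1$ under the hypothesis of Theorem 3.2(a),

$$\Sigma_k^{(\tau)}(\lambda)\to\Sigma^{(\tau)}(\lambda):=\mathbb E\int_0^\infty\!\!\int_0^\infty\partial_v\partial'_{v'}H_\tau(r\Theta,r'\Theta')\,dr\,dr'.$$

To evaluate this for $\tau<1$, expand

$$H_\tau(z,z')=\sum_{n\ge0}\frac{\tau^n}{n!}\langle h_n(z),h_n(z')\rangle,\qquad h_n(z)=z^{\otimes n}e^{-|z|^2/2}.$$

Termwise integration is justified because the absolute series, after differentiation, is at most a polynomial times $e^{-(1-\tau)(r^2+r'^2)/2}$. Split $v=(v\cdot\Theta)\Theta+w$. In $\int_0^\infty\partial_vh_n(r\Theta)dr$, the radial part contributes $-v\cdot\Theta$ if $n=0$ and zero otherwise. The transverse part contributes zero if $n=0$, and otherwise $g_n\partial_w\Theta^{\otimes n}$, where $g_n=\int_0^\infty r^{n-1}e^{-r^2/2}dr$. Hence

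$$\Sigma^{(\tau)}(\lambda)=(\mathbb E[v\cdot\Theta])^2+\sum_{n\ge1}\frac{\tau^ng_n^2}{n!}\big\|\mathbb E\,\partial_w\Theta^{\otimes n}\big\|^2.\tag{C.5}$$

The Gaussian quadrant formula gives, for $|t|<1$,

$$\sum_{n\ge0}\frac{g_{n+1}^2t^n}{n!}=\int_0^\infty\!\!\int_0^\infty e^{-r^2/2-r'^2/2+trr'}dr\,dr'=\psi(t).$$

In particular $\psi,\dot\psi>0$. Summing the series for each pair $\Theta,\Theta'$, with $t=\Theta\cdot\Theta'$, we obtain $\Sigma^{(\tau)}(\lambda)=(\mathbb E[v\cdot\Theta])^2+\mathbb EQ_\tau$, where

$$Q_\tau=\tau\psi(\tau t)\,w\cdot w'+\tau^2\dot\psi(\tau t)(w\cdot\Theta')(w'\cdot\Theta).$$

For each pair $\Theta\neq\Theta'$, (C.3) lets us send $\tau\uparrow1$ in the double integral. Thus $\Sigma^{(1)}=\Sigma$ under the hypothesis of Theorem 3.2(a).

### C.2 Proof of Theorem 3.2(a)

Suppose $\Sigma(\lambda)=0$. Since $\Sigma\ge\Sigma^{(\tau)}$, every term of (C.5) vanishes. So $\mathbb E\,\partial_wP(\Theta)=0$ for every polynomial $P$, and by $C^1$ approximation for every $P$ that is smooth near the unit sphere. Take

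$$P(\theta)=\sum_i\lambda_is_i,\qquad s_i=\frac{(J^{-1}\theta)_i^2}{|J^{-1}\theta|^2}.$$

This function is homogeneous of degree zero, so

$$\partial_wP=\partial_vP=2\Big[\sum_i\lambda_i^2s_i-\Big(\sum_i\lambda_is_i\Big)^2\Big].$$

The bracket is the variance of $\lambda$ under weights $s_i$ that are all positive almost surely. Hence $\lambda=a\mathbf 1$, and then $a=\mathbb E[v\cdot\Theta]=0$. So $\Sigma$ is positive definite.

Since $\Sigma_k\to\Sigma$ and $m_k\to m$, Lemma A.1 gives $\bar\Sigma\to\Sigma$ and, by Cauchy–Schwarz,

$$|\bar m-\alpha_Dm|\le(\mathbb E|m_K-m|^2)^{1/2}\to0.$$

The formula for $\rho$ follows from (C.1). Finally, $m_k^2\le\Sigma_k$ gives $\gamma\le1$. ∎

### C.3 Proof of Theorem 3.2(b)

By completeness, $\mathbf 1\cdot\Phi=f(x)-\mathbb E_Bf(B)$, so $\bar\Sigma(\mathbf 1)\le4$. The next lemma shows that this one direction of bounded variance is of no use.

**Lemma C.1.** *Let the baseline be supported in $\Omega$, and allow it to depend on $D$. Suppose that $K|B-x|^2\to\infty$ in probability, with $K$ and $B$ independent, and that*

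$$\Lambda:=\min\{\bar\Sigma(\lambda):\lambda\perp\mathbf 1,\ |\lambda|=1\}\to\infty.$$

*Then $\rho(\Phi)\to0$.*

*Proof.* Let $\ell(\lambda)=\operatorname{Cov}(f(x),\lambda\cdot\Phi)$. The forms $\ell$ and $\bar m$ are uniformly bounded by Section C.1. Completeness and (A.2) give $\ell(\mathbf 1)\to1$ and, with Cauchy–Schwarz, $\bar m(\mathbf 1)\to0$.

Let $\bar\Sigma(\lambda)\le1$, and write $\lambda=a\mathbf 1+\lambda_\perp$ with $\lambda_\perp\perp\mathbf 1$. The triangle inequality and $\operatorname{Var}f(x)=1$ give

$$\sqrt\Lambda\,|\lambda_\perp|\le1+2|a|,\qquad1\ge|\ell(\lambda)|\ge(1-o(1))|a|-C|\lambda_\perp|.$$

So $a=O(1)$ and $\lambda_\perp\to0$, uniformly over such $\lambda$. Hence $\bar m(\lambda)\to0$ uniformly. ∎

The first hypothesis of the lemma holds by Lemma A.1. To verify the second, we bound $Q_\tau$ from below. We use

$$w\cdot w'\ge|w||w'|-\tfrac12|w-w'|^2,\qquad|(w\cdot\Theta')(w'\cdot\Theta)|\le(1-t^2)|w||w'|.$$

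As $w$ is a Lipschitz function of $\Theta$, we have $|w-w'|^2\le C(1-t)$, and so $\psi(\tau t)|w-w'|^2\le C$. Put $s=\tau t$. The identity $(1-s^2)\dot\psi(s)=1+s\psi(s)$ gives

$$\begin{aligned}Q_\tau&\ge|w||w'|\big[\tau\psi(s)-(\tau^2-s^2)\dot\psi(s)\big]-C\\&=|w||w'|\big[(\tau-s)\psi(s)-1+(1-\tau^2)\dot\psi(s)\big]-C\\&\ge|w||w'|(1-\tau^2)\dot\psi(s)-C.\end{aligned}$$

Take $\tau=1-\delta^2$ with $\delta\le\frac12$. If $|\Theta-\Theta'|\le\delta$, then $s\ge\frac12$ and $1-s^2\le3\delta^2$, so $\dot\psi(s)\ge c\delta^{-3}$.

For $B\in U$, all coordinates of $B-x$ are nonzero, so $w=0$ only if $\lambda$ is a multiple of $\mathbf 1$. By compactness, $|w|\ge c$ for all $B\in U$ and unit $\lambda\perp\mathbf 1$. Also, $\Theta$ is a Lipschitz function of $B\in U$. For these $\lambda$, it follows that

$$\Sigma^{(\tau)}(\lambda)\ge c\,\delta^{-1}\,\mathbb P(B,B'\in U,\ |B-B'|\le c\delta)-C.$$

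By hypothesis, the right side is unbounded as $\delta\to0$. Since $\Sigma_k\ge\Sigma_k^{(\tau)}\to\Sigma^{(\tau)}$ for each $\tau<1$, the minimum of $\Sigma_k$ over unit $\lambda\perp\mathbf 1$ tends to infinity. Lemma A.1 then gives $\Lambda\to\infty$. ∎

### C.4 Proof of Corollary 3.3

Suppose $\mathbb E|B-B'|^{-1}<\infty$, and let $x$ range over a fixed ball, on which $J$ is uniformly well conditioned. Let $\mathcal L$ be the line through $B$ and $B'$. Computing the area of the triangle $xBB'$ in two ways gives

$$|\Theta-\Theta'|\ge c\sin\angle BxB'\ge c\,|B-B'|\operatorname{dist}(x,\mathcal L).$$

Since $p\ge3$, the integral of $\operatorname{dist}(x,\mathcal L)^{-1}$ over the ball is bounded uniformly over lines. By Fubini's theorem, $\mathbb E|\Theta-\Theta'|^{-1}<\infty$ for almost every $x$.

For the second claim, some point $b$ of the support has the property that every closed ball $U$ centred at $b$ makes the supremum in Theorem 3.2(b) infinite. Otherwise, we could cover the support by finitely many open balls whose closed doubles have finite supremum. Sufficiently close pairs lie in a common double, so $\mathbb P(|B-B'|\le r)\le Cr$, a contradiction. Theorem 3.2(b) therefore applies whenever Assumption 2 holds and $x_i\ne b_i$ for all $i$. ∎

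## D Proofs for Activations and Many Features

### D.1 Proof of Theorem 3.4

We use Slack's theorem [18]. If $\xi(s)-s\sim b(1-s)^{1+a}$ as $s\uparrow1$, with $b>0$ and $0<a\le1$, then $\mathbb P(Z_D>0)\,K$ converges in law to a variable $W$ with

$$\mathbb Ee^{-uW}=1-u(1+u^a)^{-1/a}.\tag{D.1}$$

In case (b), $a=1$ and $b=\xi''(1)/2$. For ReLU, $\xi(\cos\phi)=\cos\phi+(\sin\phi-\phi\cos\phi)/\pi$ [5], so $a=\frac12$ and $b=2\sqrt2/(3\pi)$.

In both cases $\mathbb EZ_D=1$, so $\mathbb EK=1/P_D$, where $P_D=\mathbb P(Z_D>0)$. The recursion $P_{D+1}=P_D-(b+o(1))P_D^{1+a}$ gives $P_D^{-a}\sim abD$, and hence the stated growth rates. The variables $\sqrt{K/\mathbb EK}$ are bounded in $L^2$, so

$$\alpha_D\to\mathbb E\sqrt W=\frac1{2\sqrt\pi}\int_0^\infty\frac{1-\mathbb Ee^{-uW}}{u^{3/2}}du=\frac1{\sqrt\pi}\int_0^\infty\frac{dz}{(1+z^{2a})^{1/a}}.$$

This equals $1/\sqrt\pi$ for $a=\frac12$ and $\sqrt\pi/2$ for $a=1$.

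In case (c), $P_D\to1-q>0$ and $\mathbb EK=\chi^D/P_D$. The martingale $Z_D/\chi^D$ converges to some $W_\infty$, and the same $L^2$ bound gives $\alpha_D\to\mathbb E\sqrt{W_\infty}/\sqrt{1-q}$. By the Kesten–Stigum theorem [17], $\mathbb P(W_\infty>0)>0$ if and only if $\mathbb E[Z_1\log^+Z_1]<\infty$. ∎

### D.2 Proof of Proposition 3.5

Constants in this section do not depend on $p$.

**(a)** Let $\Pi$ be a subspace of dimension at most two, and let $r\le1$. The part of the support within $r\sqrt p$ of $\Pi$ is covered by $(C/r)^2$ balls of radius $2r\sqrt p$. Each has probability at most $(Cr)^p$, by the density bound. Hence, for large $p$ and uniformly in $\Pi$,

$$\mathbb E\big(\sqrt p/\operatorname{dist}(B,\Pi)\big)^6\le C.\tag{D.2}$$

Multiplying $J$ by a scalar changes none of $\Theta,e,v$, so take $J=(I-xx^\top/(1+|x|^2))^{1/2}$. Then $Y=J(B-x)$ satisfies $|Y|\le C\sqrt p$, and $Y-B$ is a multiple of $x$ of norm at most $1+|x\cdot B|/|x|=O_{\mathbb P}(1)$. Also $|Je_j-e_j|\to0$. For $\lambda=e_j$, it follows that, in probability,

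$$\Theta\cdot\Theta'\to0,\qquad\Theta_j\to0,\qquad\big|\sqrt p\,v-(B_j-x_j)e_j\big|\to0.$$

The integrand of $p\,\Sigma(e_j)$ is at most $Cp|v||v'|/|\Theta-\Theta'|$ in absolute value, and

$$\sqrt p\,|v|\le\frac{C\sqrt p}{\operatorname{dist}(B,\mathbb Rx)},\qquad\frac1{|\Theta-\Theta'|}\le\frac{C\sqrt p}{\operatorname{dist}(B',\operatorname{span}(x,B))}.$$

By (D.2) and Hölder's inequality, $\mathbb E|\Theta-\Theta'|^{-1}<\infty$ and the integrands are uniformly integrable. Since $\psi(0)=\pi/2$, we obtain $p\,\Sigma(e_j)\to\frac\pi2x_j^2$ and $\sqrt p\,m(e_j)\to\sqrt{\pi/2}\,x_j$. Taking $\lambda=\pm e_j$ shows that $\gamma\to1$.

**(b)** Both attributions have the form $\mathbb E[(x_j-B_j)\partial_jf(Y)]$ for a random point $Y$. Let $u$ be uniform on $[0,1]$. For IG, $Y=(1-u)x+uB$. For SHAP, by Owen's formula [19], each $Y_i$ with $i\ne j$ independently equals $B_i$ with probability $u$ and $x_i$ otherwise, and $Y_j$ is uniform between $x_j$ and $B_j$.

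Put $R=1$ for SHAP and $R=\sqrt{u^2+(1-u)^2}$ for IG. By the law of large numbers, in probability,

$$\frac{|Y|}{\sqrt p}\to R,\qquad\kappa(x,Y)\to\frac{1-u}R,\qquad\kappa(Y,Y')\to\frac{(1-u)(1-u')}{RR'}.$$

Direct differentiation gives

$$\sqrt{(1+|y|^2)(1+|y'|^2)}\;\partial_j\partial_j'\kappa^k=k\kappa^{k-1}+O\big(k^2(\iota_j(y)^2+\iota_j(y')^2)\big),$$

and the left side is at most $k$ in absolute value by Cauchy–Schwarz. Hoeffding's inequality, conditional on $u$, gives $\mathbb P(|Y|^2<p/4)\le Ce^{-cp}$, so this event is negligible.

For the field $f_k$, it follows that $p$ times the covariance matrix of $\partial_jf_k(x)$ and the $j$th attribution is bounded by $Ck$ and converges to

$$k\begin{pmatrix}1&x_jb_k\\x_jb_k&x_j^2b_k^2\end{pmatrix},\qquad b_k=\mathbb E\big[(1-u)^{k-1}R^{-k}\big].$$

Here $b_k=1/k$ for SHAP and $b_k=a_k$ for IG. Averaging over $K$, which has finite mean, proves both formulas.

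Laplace's method gives $\sqrt k\,a_k\to\sqrt{\pi/2}$, so $r_{\rm IG}=\alpha_D+o(1)$ as in Section C.2. For SHAP, Fatou's lemma and (D.1) give

$$\liminf_D\mathbb EK\;\mathbb E[K^{-1}]\ge\mathbb E[W^{-1}]=\int_0^\infty\mathbb Ee^{-uW}du=\infty,$$

because the integrand is asymptotic to $u^{-a}/a$ with $a\le1$. ∎

## E Proof of Theorem 4.1

Let $\Sigma_k^b$ denote $\Sigma_k$ for the point mass at $b$, and put $\zeta=b-x$ and $\eta=\operatorname{diag}(\lambda)\zeta$. Then

$$\Sigma_k^b(\lambda)=\int_0^1\!\!\int_0^1\partial_\eta\partial'_\eta\kappa^k(x+s\zeta,\,x+s'\zeta)\,ds\,ds'\le C\sqrt k,$$

by (A.2), uniformly in $b\in\Omega$.

**Many baselines.** Averaging over both the sample and the network, $\mathbb E|\hat\Phi-\Phi|^2\le C\,\mathbb E\sqrt K/n$. If this tends to zero, the covariance matrices of $(G,\hat\Phi)$ and $(G,\Phi)$ differ by $o_{\mathbb P}(1)$. Since $\Sigma$ is positive definite, the first claim follows from Section C.2.

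**Few baselines.** Substitute $s'=s+z/\sqrt k$ above, and apply (A.3) with $\tau=1$, centred at $y=x+s\zeta$. Dominated convergence gives

$$\frac{\Sigma_k^b(\lambda)}{\sqrt k}\to\Gamma^b(\lambda):=\sqrt{2\pi}\int_0^1\frac{|\eta|_y^2|\zeta|_y^2-\langle\eta,\zeta\rangle_y^2}{|\zeta|_y^3}\,ds,$$

where $\langle\cdot,\cdot\rangle_y$ is the inner product defined by $A(y)$. All coordinates of $B-x$ are nonzero almost surely, so $\mathbb E\Gamma^B$ is positive definite on $\mathbf 1^\perp$.

Expand the variance of $\lambda\cdot\hat\Phi$, given the sample $B_1,\dots,B_n$, as a sum over pairs of sampled points. By (C.4), the off-diagonal terms total at most

$$Cn^{-2}\sum_{i\ne l}|\Theta_i-\Theta_l|^{-1}=O_{\mathbb P}(1)$$

in absolute value, where $\Theta_i$ is the direction of $B_i$. The diagonal terms total

$$\frac{\mathbb E\sqrt K}n\cdot\frac1n\sum_{i=1}^n\frac{\mathbb E_K\Sigma_K^{B_i}(\lambda)}{\mathbb E\sqrt K}.$$

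The summands are independent, uniformly bounded quadratic forms, and their common mean converges to $\mathbb E\Gamma^B$ by Lemma A.1. By Chebyshev's inequality, their average converges to $\mathbb E\Gamma^B$ in probability. If $n/\mathbb E\sqrt K\to0$, it follows that $\Lambda\to\infty$ in probability for the empirical baseline.

Finally, $\frac1n\sum_i\mathbb E_Ke^{-K|B_i-x|^2}$ tends to zero in mean. So every subsequence has a further subsequence along which both hypotheses of Lemma C.1 hold almost surely, and $\rho(\hat\Phi)\to0$ in probability. ∎
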